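# When does robust Bayesian persuasion look standard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who fears information leakage may rank information structures, in every menu, exactly as some standard Bayesian persuader does. We determine what an analyst who observes these rankings can then get wrong. We use the finite-state model of Kitano and Yanagita (2026), give both senders the same tie-breaking rule, and impose no regularity on leakage. If silence cannot leak, the rankings look standard only when leakage never affects the sender's payoff, and all estimates are correct. If silence can leak, both utilities are still identified but the priors are not. When the two utilities are neither identical nor opposite, the unnoticed leaks are state-dependent fact-checks, which tilt both priors in the same way. When they are identical or opposite, leakage can also shrink the disagreement between the priors by any proportion, and it can do nothing else to the estimates. Behind this is an exact identity: under a common utility, observing one exponential waiting time offsets the receiver's different prior in every decision problem. This signal is the least informative one under which the sender is always willing to delegate.

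**Keywords:** Bayesian persuasion; Information leakage; Identification; Heterogeneous priors

**JEL classification:** D81, D82, D83

## 1 Introduction

### 1.1 Motivation

In the persuasion model of Kamenica and Gentzkow (2011), a sender controls everything that a receiver learns. Jakobsen (2021) shows that her rankings of information structures, one for each menu available to the receiver, reveal the utilities and priors of both parties.

Kitano and Yanagita (2026), henceforth KY, weaken the sender's control. Their sender expects her information structure to be replaced by the worst member of a set of more informative ones. To study her, they use a richer primitive that also compares across menus. One of their examples supports this step: fact-checking can leave the ranking for a fixed menu unchanged.

The example suggests a question that, to our knowledge, has not been asked. Suppose an analyst collects Jakobsen's data from a sender who fears leakage, and the standard model fits perfectly. *Which leaks can have gone unnoticed, and which estimates are wrong?* The answer matters in situations like the following.

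1. A platform discloses data to a seller, while an audit exposes some states more often than others. The analyst may attribute the effect of the audit to beliefs.
2. A person selects news for a future self who has the same tastes and different beliefs, and who will come across other news. The analyst may conclude that the two selves agree.

### 1.2 Model overview

The sender has utility $v$ and prior $\nu$ on a finite state space. The Bayesian receiver has utility $u$ and prior $\mu$. We say that the sender *mimics* $(v',\nu',u',\mu')$ if, in every menu, she ranks information structures as a sender with those parameters and no leakage would. Ties are broken by the same rule in both cases. Tastes are *collinear* if $u=v$ or $u=-v$.

Theorem 1 finds every leak that permits mimicry when tastes are not collinear. Such a leak reveals the state with a state-dependent probability, and only its overall intensity may be ambiguous.

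Theorem 2 covers all tastes. The parameters that some leak can mimic are exactly those with $v'=v$, $u'=u$ and
$$\mu'_\omega\propto\theta_\omega\mu_\omega,\qquad \nu'_\omega\propto\theta_\omega\big(\alpha\nu_\omega+(1-\alpha)\mu_\omega\big).$$
Here $\theta$ is any positive vector, $\alpha$ is any number in $[0,1]$ if tastes are collinear, and $\alpha=1$ otherwise. Leakage can therefore hide disagreement, but it cannot create, enlarge or reverse it.

These two results allow the null information structure to leak, as it does in KY's fact-checking example. Their main definition forbids this. Theorem 3 shows that, under that restriction and for all tastes, mimicry occurs only if leakage has no effect on the sender's payoff. In their main model, the richer primitive is thus never needed to detect a leak that matters.

### 1.3 Related literature

The closest results are Jakobsen's (2021) identification theorem and KY's example. The former is the no-leakage case of Theorem 3, up to the tie-breaking convention discussed in Section 5.2. Theorem 2 gives the sharp identified set when leakage is unrestricted and the rankings look standard. Theorem 1 supplies a converse to KY's example. We use KY's functional form, which goes back to Dworczak and Pavan (2022), and none of their axioms. Higashi, Ozbek and Takeoka (2025) and Mensch (2025) study persuasion through menu preferences and stochastic choice. Ederer and Min (2022) study persuasion with lie detection.

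Alonso and Câmara (2016) analyze persuasion with heterogeneous priors, where the ratio $\nu/\mu$ links the two posteriors. The common tilt in our results resembles the confounding of probabilities with state-dependent utilities (Schervish, Seidenfeld and Kadane, 1990).

Morris and Shin (1997) characterize when an experiment is valuable in every decision problem to someone with wrong beliefs. Dorst et al. (2021) characterize when a principal always prefers to defer to an expert; see also Herrmann et al. (2025). These papers test a given information structure. Proposition 1 finds the least informative structure that justifies deference to a Bayesian with a different prior. We have not seen this result or the underlying identity elsewhere.

Lemma 3 adapts the classical fact that positive linear maps do not expand Hilbert's projective metric (Birkhoff, 1957) to a setting with only ordinal information.

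## 2 Model

### 2.1 Setting

The state space is $\Omega=\{1,\dots,n\}$ with $n\ge2$, and $X$ is a finite set of outcomes. An *act* is a map $f:\Omega\to\Delta(X)$, and a *menu* is a nonempty finite set of acts.

Products, quotients, powers, exponentials and logarithms of vectors are taken coordinatewise. They precede inner products, so $\ell\cdot\lambda x=\sum_\omega\ell_\omega\lambda_\omega x_\omega$. We write $e_\omega$ for the unit vectors and $\mathbf 1$ for their sum.

An *information structure* $\sigma\in\mathcal E$ is a finite list of nonzero vectors in $\mathbb R^n_+$, called signals or columns, that sum to $\mathbf 1$. A column is *revealing* if it is a multiple of some $e_\omega$. The null structure is $o=(\mathbf 1)$, and full disclosure is $F=(e_1,\dots,e_n)$. Given nonnegative vectors whose sum is at most $\mathbf 1$, their *completion* is obtained by dropping zero vectors and adding revealing columns until the sum is $\mathbf 1$.

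We write $\pi\trianglerighteq\sigma$ if $\sigma$ is a garbling of $\pi$. By Blackwell (1953), this holds if and only if, at a given full-support prior, $\pi$ has weakly smaller Bayes risk in every finite decision problem. That theorem also covers standard Borel signal spaces. Blackwell equivalent structures induce the same distribution of posteriors.

### 2.2 Mimicry

A *parameter* is $\Theta=(v,\nu,u,\mu)$, where $v$ and $u$ are non-constant mixture-linear functions on $\Delta(X)$, and $\nu$ and $\mu$ are full-support priors. Equalities between utilities hold up to positive affine transformations. We write $v(f)=(v(f_\omega))_\omega$ and $\lambda=\nu/\mu$.

At signal $s$, the receiver maximizes $u(f)\cdot\mu s$. With ties broken against the sender, the signal contributes
$$w_A(s)=\min\Big\{v(f)\cdot\nu s:\ f\in\arg\max_{g\in A}u(g)\cdot\mu s\Big\}$$
to her payoff.

A *leakage correspondence* $\mathcal L$ assigns to each $\sigma$ a nonempty set $\mathcal L(\sigma)\subseteq\{\pi\in\mathcal E:\pi\trianglerighteq\sigma\}$. The standard and robust payoffs are
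$$U(A,\sigma)=\sum_{s\in\sigma}w_A(s),\qquad V(A,\sigma)=\inf_{\pi\in\mathcal L(\sigma)}U(A,\pi).$$
Note that $V(A,F)=U(A,F)$. KY's Definition 1 also requires $\mathcal L(o)=\{o\}$. We impose this only where we say so.

Primes mark objects built from a second, *apparent* parameter $\Theta'$.

**Definition 1.** $(\Theta,\mathcal L)$ **mimics** $\Theta'$ if, for every menu $A$ and all $\sigma,\tau\in\mathcal E$,
$$V(A,\sigma)\ge V(A,\tau)\iff U'(A,\sigma)\ge U'(A,\tau).$$

## 3 Examples

### 3.1 State-dependent fact-checking

For $\theta\in(0,1]^n$, let $\sigma^\theta$ be the completion of $(\theta s)_{s\in\sigma}$. The receiver sees $\sigma$, and an independent check exposes state $\omega$ with probability $1-\theta_\omega$. KY's example has constant $\theta$.

Let $\Theta'$ have the same utilities as $\Theta$, with $\nu'\propto\theta\nu$ and $\mu'\propto\theta\mu$. Then $w_A(\theta s)=(\theta\cdot\nu)w'_A(s)$. Moreover,
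$$U(A,\pi)-U(A,F)=\sum_{s\in\pi}\Big[w_A(s)-\sum_\omega s_\omega w_A(e_\omega)\Big],$$
and revealing columns contribute nothing to this sum. Hence
$$U(A,\sigma^\theta)-U(A,F)=(\theta\cdot\nu)\,\big[U'(A,\sigma)-U'(A,F)\big].\tag{1}$$
So $\mathcal L(\sigma)=\{\sigma^\theta\}$ mimics $\Theta'$. The analyst recovers the beliefs that the parties hold after a check that finds nothing.

### 3.2 A leak that cancels disagreement

Suppose $u=v$. The *clock* is a signal $t\ge0$, conditionally independent of the sender's signal, that is exponentially distributed with rate $\lambda_\omega$ in state $\omega$. Its vector of densities is $\lambda e^{-t\lambda}$. For structures with infinitely many signals, the sum defining $U$ becomes an integral.

**Proposition 1.** *Suppose $u=v$.*

*(i) For every menu $A$ and signal $s$,*
$$\int_0^\infty w_A(\lambda e^{-t\lambda}s)\,dt=\max_{f\in A}v(f)\cdot\nu s.$$

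*(ii) Let $\pi$ be an information structure with a standard Borel signal space. If $U(A,\pi)\ge\max_{f\in A}v(f)\cdot\nu$ for every menu $A$, then $\pi$ is Blackwell more informative than the clock.*

The proof is in the Appendix. By (i), a receiver who has the prior $\mu$ and sees the clock is worth exactly as much to the sender as one who has her prior and does not. This holds for every menu and whatever else the receiver is told. By (ii), the clock is the least that the receiver must know for the sender always to be willing to let him decide.

For instance, let $\nu=(2/3,1/3)$ and $\mu=(1/3,2/3)$, and suppose both parties want to guess the state. By her own prior, the sender is right with probability $2/3$ and the uninformed receiver with probability $1/3$. The clock has rates $(2,1/2)$, and the receiver guesses state 1 when $t<t^*=\frac23\log2$. The sender's payoff becomes
$$\tfrac23(1-e^{-2t^*})+\tfrac13e^{-t^*/2}=\tfrac23 .$$

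The clock has a continuum of signals, but the Appendix reproduces its effect as the worst case over a sequence of finite structures. All the theorems below therefore keep $\mathcal L(\sigma)\subseteq\mathcal E$.

## 4 Characterization

### 4.1 Unnoticed leakage

We begin with non-collinear tastes, the generic case when $|X|\ge3$.

**Theorem 1.** *Suppose $u\ne\pm v$. Then $(\Theta,\mathcal L)$ mimics $\Theta'$ if and only if $v'=v$, $u'=u$, and there are $\theta\in(0,1]^n$ and $\gamma\in(0,1]$ such that:*

*(i) $\nu'\propto\theta\nu$ and $\mu'\propto\theta\mu$;*

*(ii) for every $\sigma$ that is not fully informative, $\mathcal L(\sigma)=\{\sigma^{r\theta}:r\in I_\sigma\}$ up to Blackwell equivalence, where $\inf I_\sigma=\gamma$ and $\sup I_\sigma=1$.*

The proof is in the Appendix. Although $\mathcal L$ could depend on $\sigma$ in any way, mimicry forces a single checking technology. The sender may be unsure of its intensity, but the bounds on that intensity cannot depend on what she discloses.

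### 4.2 Identification

The next result shows that the two examples account for every error that the analyst can make.

**Theorem 2.** *Fix $\Theta$ and $\Theta'$. There is a leakage correspondence $\mathcal L$ such that $(\Theta,\mathcal L)$ mimics $\Theta'$ if and only if $v'=v$, $u'=u$, and*
$$\mu'\propto\theta\mu,\qquad\nu'\propto\theta\big(\alpha\nu+(1-\alpha)\mu\big)$$
*for some $\theta\in\mathbb R^n_{++}$ and $\alpha\in[0,1]$, with $\alpha=1$ unless $u=\pm v$.*

The proof is in the Appendix. The condition on priors leaves $\mu'$ free and says that $\lambda'=a\lambda+b\mathbf 1$ with $a,b\ge0$, where $b=0$ unless tastes are collinear.

Thus apparent disagreement always reflects real disagreement. Apparent agreement reflects real agreement when tastes are not collinear. When they are collinear, it is consistent with any pair of true priors. This applies in particular to a present and a future self who share their tastes.

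### 4.3 When silence does not leak

**Theorem 3.** *Suppose $\mathcal L(o)=\{o\}$. Then $(\Theta,\mathcal L)$ mimics $\Theta'$ if and only if $\Theta'=\Theta$ and $V=U$.*

The proof is in the Appendix. If leakage changes even one payoff in KY's main model, then no standard parameter explains all of the sender's menu-by-menu rankings. The conclusion concerns payoffs because some leaks are harmless. For example, when $u=v$, adding $F$ to $\mathcal L(\sigma)$ never changes the worst case.

## 5 Discussion

### 5.1 Observing the receiver

If the analyst also observes the receiver's choices at each signal, she knows $\mu$. Theorems 1 and 2 then give the following.

**Corollary 1.** *Require $\mu'=\mu$. If $u\neq\pm v$, mimicry implies that $\Theta'=\Theta$ and that the vector $\theta$ in Theorem 1 is constant. If $u=\pm v$, the priors $\nu'$ that can be mimicked are exactly the mixtures of $\nu$ and $\mu$.*

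### 5.2 Tie-breaking

We use adverse tie-breaking on both sides so that the comparison isolates leakage. The standard model usually breaks ties in the sender's favor. Theorems 1–3 also hold if both sides use that rule, with three changes to the proofs.

- In Lemma 1, the case $u(d)=0$ joins the case $v(d)u(d)>0$.
- The definition of $q_A$ takes the opposite extremum.
- The last paragraph of the proof of Theorem 3 takes $\tau=\sigma$ and lets $h\downarrow0$ in (8).

### 5.3 What remains open

For collinear tastes, Theorem 2 finds all parameters that can be mimicked, and Theorem 3 settles the case $\mathcal L(o)=\{o\}$. We do not describe every mimicking correspondence when tastes are collinear and silence can leak.

## Appendix

### Proof of Theorem 1

The first lemma holds for all tastes.

**Lemma 1.** *If $(\Theta,\mathcal L)$ mimics $\Theta'$, then $v'=v$ and $u'=u$.*

*Proof.* Let $p$ be the uniform lottery. Normalize the four utilities to vanish at $p$, and view them as nonzero linear functionals on differences of lotteries. For a small difference $d$, let $A_d=\{f^1,f^2\}$, where $f^i$ yields $p+d$ in state $i$ and $p$ otherwise.

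Any structure gives the sender $v(d)(\nu_1P_1+\nu_2P_2)$, where $P_i$ is the probability that $f^i$ is chosen in state $i$. Under $F$, this expression takes its largest possible value if $v(d)u(d)>0$, and its smallest otherwise. Under $o$, we have $P_1+P_2=1$. The same holds for $\Theta'$.

So if $v'(d)\ne0$, then $U'(A_d,\cdot)$ ranks $F$ and $o$ strictly, and mimicry implies
$$v(d)\ne0\qquad\text{and}\qquad v(d)u(d)>0\iff v'(d)u'(d)>0.$$
The first conclusion gives $v'=\iota v$ for some $\iota\in\{1,-1\}$. The second gives $u'=\iota u$. Otherwise $\iota u'(d)u(d)<0$ on a nonempty open set, and any $d$ in that set with $v(d)\ne0$ violates the equivalence.

Suppose $\iota=-1$. Take $d$ with $v(d)\ne0$ and $p+d$ interior. Add to $A_d$ a constant act that $u$ ranks strictly below $p$ and $p+d$. The true receiver never chooses it, so $V$ remains non-constant in $\sigma$. The apparent receiver always chooses it, so $U'$ is constant. This contradicts mimicry. ∎

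Now suppose that $u\ne\pm v$ and that $(\Theta,\mathcal L)$ mimics $\Theta'$. After normalization, the range of $(u,v)$ contains a neighborhood of $0\in\mathbb R^2$. Up to a common positive factor, we can therefore choose the two parties' utility vectors for each act freely. Write $G(A,\sigma)=U'(A,\sigma)-U'(A,F)$.

Fix $\sigma$ not fully informative and $\pi\in\mathcal L(\sigma)$. For the following computation, merge proportional columns within each. Let $x^1,\dots,x^m$ be distinct Euclidean unit vectors that list the directions of the $e_\omega$, of $\mu's$ for $s\in\sigma$, and of $\mu t$ for $t\in\pi$. Order them so that $x^\omega=e_\omega$ for $\omega\le n$.

Form a menu $A$ whose $i$th act gives the receiver the utility vector $x^i$. This act is his unique choice when his posterior is proportional to $x^i$. Let it give the sender the utility vector $y^i$, where $y^i=0$ for $i\le n$ and the other $y^i$ are arbitrary. Then $U(A,F)=U'(A,F)=0$, and
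$$G(A,\sigma)=\sum_{i>n}y^i\cdot\nu's^i,\qquad U(A,\pi)=\sum_{i>n}y^i\cdot\nu t^i.$$
Here $s^i\in\sigma$ and $t^i\in\pi$ are the columns with $\mu's^i\propto x^i$ and $\mu t^i\propto x^i$, taken to be zero if there is none.

If $G(A,\sigma)>0$, mimicry gives $U(A,\pi)\ge V(A,\sigma)>V(A,F)=0$. Both sums are linear in $(y^i)$ and the first is not identically zero. Hence the second is $c$ times the first for some $c>0$. With $\zeta=\nu'/\nu$, this says that $t^i=c\zeta s^i$ for all $i>n$.

Taking $\sigma=o$ shows that $\mu'\propto\zeta\mu$. In general, the non-revealing columns of $\pi$ are $c\zeta$ times those of $\sigma$. Let $C_\sigma$ be the bounded set of constants $c$ that arise from $\pi\in\mathcal L(\sigma)$. The computation behind (1) gives, for every menu,
$$V(A,\sigma)-U(A,F)=\inf_{c\in C_\sigma}c\,G(A,\sigma).\tag{2}$$
Since some menu has $G(A,\sigma)>0$, mimicry requires $\inf C_\sigma>0$.

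Suppose each of $\sigma$ and $\tau$ has a non-revealing column that is proportional to no column of the other. The same construction yields a menu with $G(A,\sigma)=G(A,\tau)>0$, and another with $G(A,\sigma)=G(A,\tau)<0$. By mimicry and (2), $C_\sigma$ and $C_\tau$ have the same infimum and the same supremum.

Any two structures that are not fully informative are related in this way to a common third one, namely the completion of a suitable single column. So the infimum $\underline c$ and supremum $\bar c$ do not depend on $\sigma$. The case $\sigma=o$ gives $\bar c\zeta\le\mathbf 1$. Setting $\theta=\bar c\zeta$ and $\gamma=\underline c/\bar c$ proves necessity.

Conversely, conditions (i) and (ii) together with (1) give $V(A,\sigma)-U(A,F)=(\theta\cdot\nu)\min\{\gamma G(A,\sigma),G(A,\sigma)\}$. This is strictly increasing in $G(A,\sigma)$. ∎

### Proof of Theorem 2

Theorem 1 covers non-collinear tastes. By Lemma 1, it remains to treat $v'=v$ and $u'=u=\pm v$. Let "ext" mean the supremum if $u=v$ and the infimum if $u=-v$. Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest coordinates of $\lambda$.

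**Loss menus.** Replace each act $f\in A$ by the vector $\ell$ with $\ell_\omega=\max_{g\in A}u(g_\omega)-u(f_\omega)$. The result is a *loss menu*: a finite set $A\subset\mathbb R^n_+$ with $\min_{\ell\in A}\ell_\omega=0$ for every $\omega$. Every loss menu arises in this way, up to a positive factor. For $x\in\mathbb R^n_+$, define
$$k_A(x)=\min_{\ell\in A}\ell\cdot x,\qquad q_A(x)=\operatorname{ext}\{\ell\cdot\lambda x:\ \ell\in A,\ \ell\cdot x=k_A(x)\}.$$
Define $q'_A$ in the same way from $\lambda'$. We use the following facts.

- The functions $k_A$ are exactly the concave, piecewise linear, positively homogeneous functions that vanish at every $e_\omega$. They are nondecreasing.
- We have $\underline\lambda k_A\le q_A\le\bar\lambda k_A$. Also, $q_A(x)$ is a one-sided derivative of $h\mapsto k_A(x+h\lambda x)$ at $0$, from the left if $u=v$ and from the right if $u=-v$.
- Both $k_A$ and $q_A$ are additive under Minkowski sums of loss menus. For $z\in\mathbb R^n_{++}$, $k_{zA}(x)=k_A(zx)$ and $q_{zA}(x)=q_A(zx)$.
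- If $\lambda'=a\lambda+b\mathbf 1$ with $a,b\ge0$, then $q'_A=aq_A+bk_A$.

For a positively homogeneous $g$ that is bounded on $\Delta(\Omega)$, write
$$g(\mu\sigma)=\sum_{s\in\sigma}g(\mu s),\qquad R(g,\sigma)=\operatorname*{ext}_{\pi\in\mathcal L(\sigma)}g(\mu\pi).$$
The functional $R(\cdot,\sigma)$ is monotone, positively homogeneous, and 1-Lipschitz for the supremum norm on $\Delta(\Omega)$. Blackwell's theorem gives
$$R(k_A,\sigma)\le k_A(\mu\sigma).\tag{3}$$

For $u=\pm v$, we have $V(A,\sigma)=U(A,F)\mp R(q_A,\sigma)$ and $U'(A,\sigma)=U'(A,F)\mp q'_A(\mu'\sigma)$. Mimicry therefore means that, for each loss menu $A$, there is a strictly increasing $\phi_A$ with
$$R(q_A,\sigma)=\phi_A\big(q'_A(\mu'\sigma)\big)\quad\text{for all }\sigma.\tag{4}$$
In that case $\phi_A(0)=0$. Moreover, $\phi_A(t)\le K_0t$ for a constant $K_0$, because $R(q_A,\sigma)\le\bar\lambda k_A(\mu\sigma)$ by (3), and $k_A(\mu\sigma)$ is at most a constant times $q'_A(\mu'\sigma)$.

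The next lemma is a finite version of the clock. For an integer $N>\bar\lambda$, set $h=1/N$ and $z_j=h(\mathbf 1-h\lambda)^j$ for $j=0,\dots,N^2$. Then $\sum_jz_j\le\mathbf 1/\lambda$. Define the loss menu $A^N=\sum_jz_jA$ and the operator $Eg(x)=\int_0^\infty g(e^{-t\lambda}x)\,dt$.

**Lemma 2.** *There are $\delta_N\in(0,1)$ with $\delta_N\to0$ such that $(1-\delta_N)k_A\le q_{A^N}\le k_A$ for every loss menu $A$. Moreover, $k_{A^N}\to Ek_A$ pointwise.*

*Proof.* Let $y_j=(\mathbf 1-h\lambda)^jx$, so that $q_{A^N}(x)=\sum_jhq_A(y_j)$. Let $\ell^j$ attain $q_A(y_j)$. Then
$$k_A(y_{j+1})\le\ell^j\cdot y_{j+1}=k_A(y_j)-hq_A(y_j).$$
Summing over $j$ gives the upper bound.

For $j\ge1$, we have $y_{j-1}-y_j\le h\lambda y_j/(1-h\bar\lambda)$. Hence
$$k_A(y_{j-1})\le\ell^j\cdot y_{j-1}\le k_A(y_j)+\frac{hq_A(y_j)}{1-h\bar\lambda}.$$
Sum over $j$ and use $k_A(y_{N^2})\le(1-h\underline\lambda)^{N^2}k_A(x)$. This gives the lower bound with $1-\delta_N=(1-h\bar\lambda)\big(1-(1-h\underline\lambda)^{N^2}\big)$.

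Finally, $k_{A^N}(x)=\sum_jhk_A(y_j)\to Ek_A(x)$ by dominated convergence. ∎

**Sufficiency.** Suppose $\lambda'=a\lambda+b\mathbf 1$ with $a,b\ge0$. Let $\kappa_N=1$ if $u=v$, and $\kappa_N=1/(1-\delta_N)$ if $u=-v$. Put $\theta=\varepsilon\mu'/\mu$, with $\varepsilon>0$ so small that $\theta\,(a\mathbf 1+b\kappa_N/\lambda)\le\mathbf 1$ for all $N$.

Let $\pi_N(\sigma)$ be the completion of the columns $a\theta s$ and $b\kappa_N\theta z_js$, for $s\in\sigma$ and $0\le j\le N^2$. It is equivalent to $\sigma$ together with a conditionally independent signal, so $\pi_N(\sigma)\trianglerighteq\sigma$. Take $\mathcal L(\sigma)=\{\pi_N(\sigma):N>\bar\lambda\}$. By Lemma 2,
$$R(q_A,\sigma)=\varepsilon\operatorname*{ext}_N\,(aq_A+b\kappa_Nq_{A^N})(\mu'\sigma)=\varepsilon\,(aq_A+bk_A)(\mu'\sigma)=\varepsilon\,q'_A(\mu'\sigma).$$
Thus (4) holds.

**Necessity.** Assume (4). The next lemma removes the unknown functions $\phi_A$.

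**Lemma 3.** *Suppose $q_A\le q_B\le\kappa q_A$, and that $q'_A$ and $q'_B$ are positive at $x$ and $y$. Then*
$$\frac{q'_B(y)}{q'_A(y)}\le\kappa\,\frac{q'_B(x)}{q'_A(x)}.$$

*Proof.* Let $m$ and $M$ be the values of $q'_B/q'_A$ at $x$ and $y$. Apply (4) and the monotonicity of $R$ to the completion of a small multiple of $x/\mu'$. This gives $\phi_A(t)\le\phi_B(mt)$ for all small $t>0$. Using $y/\mu'$ gives $\phi_B(Mt)\le\kappa\phi_A(t)$ for all small $t>0$.

Hence $\phi_A(t)\le\kappa\phi_A(mt/M)$ for all small $t>0$. If $M>\kappa m$, then $m/M<1$, and iteration gives $\phi_A(t)\le K_0(\kappa m/M)^jt\to0$. This contradicts $\phi_A(t)>0$. ∎

Let $\operatorname{osc}$ denote the supremum minus the infimum over the relative interior of $\Delta(\Omega)$.

**Lemma 4.** *Let $\psi$ be smooth and positively homogeneous, and suppose its restriction to $\Delta(\Omega)$ has compact support in the relative interior. Then*
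$$\operatorname{osc}\frac{\nabla\psi(x)\cdot\lambda'x}{\lambda'\cdot x}\le\operatorname{osc}\frac{\nabla\psi(x)\cdot\lambda x}{\lambda\cdot x}.$$

*Proof.* First let $\psi$ be continuous and piecewise linear instead of smooth, and read $\nabla\psi\cdot\lambda x$ and $\nabla\psi\cdot\lambda'x$ as the one-sided derivatives used for $q$ and $q'$.

We can write $\psi=k_D-k_C$ for loss menus $C$ and $D$. To see this, let $l_1,\dots,l_r$ be linear functions defining the walls between the pieces of $\psi$. For large $M$, both $-M\sum|l_i|$ and $\psi-M\sum|l_i|$ are concave. Subtract from both the linear function that makes them vanish at every $e_\omega$.

Let $K=\{\mathbf 1\}\cup\{M'(\mathbf 1-e_\omega):\omega\in\Omega\}$. For large $M'$, we have $q_K(x)=\lambda\cdot x$ and $q'_K(x)=\lambda'\cdot x$ on the support of $\psi$. Put $A=K+\varepsilon C$ and $B=K+\varepsilon D$. Off that support, $q_A=q_B$ and $q'_A=q'_B$. Therefore, uniformly on the relative interior,
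$$\frac{q_B(x)}{q_A(x)}=1+\varepsilon\,\frac{\nabla\psi(x)\cdot\lambda x}{\lambda\cdot x}+O(\varepsilon^2),$$
and the same holds with primes.

Lemma 3, applied after dividing $B$ by $\inf(q_B/q_A)$, gives $\operatorname{osc}\log(q'_B/q'_A)\le\operatorname{osc}\log(q_B/q_A)$. Divide by $\varepsilon$ and let $\varepsilon\to0$.

For smooth $\psi$, interpolate linearly on the standard subdivisions of $\Delta(\Omega)$ and extend homogeneously. As the mesh vanishes, the gradients of the pieces converge uniformly to $\nabla\psi$, so the inequality passes to the limit. ∎

Lemma 4 is unaffected by rescaling $\lambda$ or $\lambda'$. For the rest of this proof, rescale each so that its coordinates average to one.

Let $Y=\mathbf 1^\perp$, and let $y\in Y$ be the projection of $\log x$. For a smooth, compactly supported $\chi$ on $Y$, take $\psi(x)=(\mathbf 1\cdot x)\chi(y)$. Lemma 4 becomes
$$\operatorname{osc}\Big(\chi+\frac{\lambda'\cdot\nabla\chi}{\lambda'\cdot x}\Big)\le\operatorname{osc}\Big(\chi+\frac{\lambda\cdot\nabla\chi}{\lambda\cdot x}\Big).\tag{5}$$

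Fix $\xi\in Y$, and put $p=\xi\cdot\lambda$, $p'=\xi\cdot\lambda'$ and $p^-=\max\{0,-p\}$. Let $\eta:Y\to[0,1]$ be smooth, compactly supported, and equal to one near $0$. Take
$$\chi(y)=p^-\eta(\varepsilon y)+\varepsilon^2\eta(y/\varepsilon)\arctan(\xi\cdot y/\varepsilon^2).$$
Uniformly in $y$, we have $\chi=p^-\eta(\varepsilon y)+O(\varepsilon)$ and $\nabla\chi=J(y)\xi+O(\varepsilon)$, where
$$J(y)=\frac{\eta(y/\varepsilon)}{1+(\xi\cdot y)^2/\varepsilon^4}\in[0,1],\qquad J(0)=1.$$
On the support of $J$, $y=O(\varepsilon)$. There $\eta(\varepsilon y)=1$ for small $\varepsilon$, and both $\lambda\cdot x$ and $\lambda'\cdot x$ equal $1+O(\varepsilon)$.

The function on the right of (5) is therefore $p^-\eta(\varepsilon y)+pJ(y)+O(\varepsilon)$, whose main term lies in $[0,|p|]$. The function on the left equals $p^-+p'+O(\varepsilon)$ at $y=0$ and vanishes far away. Letting $\varepsilon\to0$ gives $p^-+p'\le|p|$. That is,
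$$\xi\cdot(\lambda'-\mathbf 1)\le\max\{0,\ \xi\cdot(\lambda-\mathbf 1)\}\quad\text{for all }\xi\in Y.$$
By separation in $Y$, $\lambda'-\mathbf 1$ lies on the segment from $0$ to $\lambda-\mathbf 1$. Undoing the rescaling gives $\lambda'=a\lambda+b\mathbf 1$ with $a,b\ge0$. ∎

### Proof of Proposition 1

(i) Let $H(t)=\max_{f\in A}v(f)\cdot\nu e^{-t\lambda}s$. At the signal $\lambda e^{-t\lambda}s$, the receiver's posterior is proportional to $\mu\lambda e^{-t\lambda}s=\nu e^{-t\lambda}s$. So he chooses an act $f$ that attains $H(t)$. Wherever $H$ is differentiable, the envelope theorem gives
$$-H'(t)=v(f)\cdot\nu\lambda e^{-t\lambda}s=w_A(\lambda e^{-t\lambda}s).$$
Since $H$ is Lipschitz and $H(t)\to0$, the integral equals $H(0)$.

(ii) The hypothesis says that $q_A(\mu\pi)\le k_A(\nu)$ for every loss menu $A$. Apply it to $A^N$ and let $N\to\infty$. Lemma 2 gives
$$k_A(\mu\pi)\le\int_0^\infty k_A(\mu\lambda e^{-t\lambda})\,dt.$$
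The two sides are the Bayes risks of $\pi$ and of the clock at the prior $\mu$. Blackwell's theorem completes the proof. ∎

### Proof of Theorem 3

Sufficiency is immediate. Suppose that $\mathcal L(o)=\{o\}$ and that $(\Theta,\mathcal L)$ mimics $\Theta'$. If $u\ne\pm v$, Theorem 1 forces $\theta=\mathbf 1$ and $\gamma=1$, and we are done.

Let $u=\pm v$. We use the notation of the proof of Theorem 2, which gives $\lambda'=a\lambda+b\mathbf 1$ with $a,b\ge0$. Note that $R(g,o)=g(\mu)$.

Whenever we single out two states, we label them 1 and 2 so that $\lambda_1\ge\lambda_2$. We then put $m=\mu_1/\mu_2$ and $A_c=\{e_1,ce_2\}$ for $c>0$. For $y\in(0,1)$, let $\sigma_y$ be the completion of the column $\mathbf 1-(1-y)e_2$.

**Lemma 5.** $\mu'=\mu$.

*Proof.* Fix two states and $c>m$. Suppose the apparent receiver has the same unique choice from $A_c$ at every column of $\sigma$. Then $q'_{A_c}(\mu'\sigma)=q'_{A_c}(\mu')$, so (4) gives $R(q_{A_c},\sigma)=q_{A_c}(\mu)=\lambda_1\mu_1$. Since $q_{A_c}\le\lambda_1k_{A_c}$ and $k_{A_c}(\mu\sigma)\le\mu_1$, (3) yields
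$$R(k_{A_c},\sigma)=k_{A_c}(\mu\sigma)=\mu_1.\tag{6}$$
In particular, $ms_1\le cs_2$ for every $s\in\sigma$.

Let $m'=\mu'_1/\mu'_2$. If $m'<m$, then $\sigma_y$ with $m'/c<y<m/c$ satisfies the supposition and violates this conclusion. If $m'>m$, take $c\in(m,m')$. The completion of $\mathbf 1-\varepsilon e_1$ then does the same for small $\varepsilon>0$. So $m'=m$ for every pair of states. ∎

Put $Tg=ag+bEg$. By Lemma 2, $q'_{A^N}\to Tk_A$ pointwise and $q_{A^N}\to k_A$ uniformly on $\Delta(\Omega)$. Applying (4) to $A^N$ therefore gives
$$Tk_A(\mu\sigma)>Tk_A(\mu\tau)\ \Longrightarrow\ R(k_A,\sigma)\ge R(k_A,\tau).\tag{7}$$

**Lemma 6.** $\nu'=\nu$.

*Proof.* Suppose not. Then $b>0$, and there are two states with $\lambda_1>\lambda_2$. Writing $s=x/\mu$, define
$$\tilde g(x)=\min\{s_1,2s_2\},\qquad g(x)=\min\{s_1,\,2s_2,\,(s_1+2s_2)/3\}.$$
Both have the form $k_A$. We have $g\le\tilde g$, with strict inequality exactly when $1/4<s_2/s_1<1$.

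By Lemma 5, (6) holds for $\sigma_{1/4}$ and every $c>4m$. By continuity, $R(k_{A_{4m}},\sigma_{1/4})=\mu_1$. Since $g\ge\frac12\min\{s_1,4s_2\}=k_{A_{4m}}/(2\mu_1)$, we obtain $R(g,\sigma_{1/4})\ge1/2$.

The ratio $s_2/s_1$ increases strictly along $t\mapsto e^{-t\lambda}s$. Hence
$$Tg(\mu\sigma_{1/4})<T\tilde g(\mu\sigma_{1/4})\le T\tilde g(\mu)=Tg(\mu).$$
Let $\tau$ be the completion of $\beta\mathbf 1$. We can choose $\beta\in(0,1)$, and then $y<1/4$, so that
$$Tg(\mu\sigma_{1/4})<Tg(\mu\tau)=T\tilde g(\mu\tau)<T\tilde g(\mu\sigma_y).$$
By (7), the monotonicity of $R$, and (3),
$$\tfrac12\le R(g,\sigma_{1/4})\le R(g,\tau)\le R(\tilde g,\tau)\le R(\tilde g,\sigma_y)\le2y<\tfrac12 .$$
This is a contradiction. ∎

Thus $\Theta'=\Theta$ and $q'_A=q_A$. From now on we take $(a,b)=(1,0)$, so that $T$ is the identity in (7).

**Lemma 7.** *$R(k_A,\sigma)=k_A(\mu\sigma)$ for every loss menu $A$ and every $\sigma$.*

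*Proof.* We first claim that $R(k_B,\tau)\ge k_B(\mu)$ whenever $\tau$ has strictly positive entries and $k_B(\mu\tau)=k_B(\mu)$.

If $\lambda=\mathbf 1$, then $q_B=k_B$ and the claim follows from (4). If $\tau$ is uninformative, apply (4) to $B^N$ and let $N\to\infty$.

Otherwise, there are two states with $\lambda_1>\lambda_2$ whose rows in $\tau$ differ. Let $r=\min_{s\in\tau}s_1/s_2\in(0,1)$, and let $C=A_c$ with $c$ slightly above $mr$. The receiver chooses $e_1$ at the columns with $s_1/s_2=r$. He chooses $ce_2$ at the other columns and under $o$. So
$$q_C(\mu\tau)-q_C(\mu)=(\lambda_1mr-\lambda_2c)\sum_{s\in\tau:\ s_1/s_2=r}\mu_2s_2>0.$$
For $\varepsilon>0$ and large $N$, Lemma 2 shows that $D=B^N+\varepsilon C$ satisfies $q_D(\mu\tau)>q_D(\mu)$. By (4), $R(q_D,\tau)>q_D(\mu)$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the claim.

Now let $0<t<k_A(\mu\sigma)$. The polytope $P=\{x\in\Delta(\Omega):k_A(x)\ge t\}$ contains $\mu$. At each vertex of $P$ we have $k_A=t$, since a vertex with $k_A>t$ would be some $e_\omega$, where $k_A=0$.

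Write $\mu=\sum_ip_ix^i$ as a convex combination of vertices of $P$ with $p_i>0$. Let $\tau$ have the columns $p_i\big((1-\varepsilon)x^i+\varepsilon\mu\big)/\mu$. For small $\varepsilon>0$, its entries are positive, its posteriors lie in $P$, and $k_A(\mu\tau)<k_A(\mu\sigma)$.

The loss menu $B=A\cup\{t\mathbf 1\}$ has $k_B\le k_A$, and $k_B=t$ on $P$. By (7) and the claim,
$$R(k_A,\sigma)\ge R(k_A,\tau)\ge R(k_B,\tau)\ge t.$$
Letting $t\uparrow k_A(\mu\sigma)$ gives $R(k_A,\sigma)\ge k_A(\mu\sigma)$, which is trivial if the right side is zero. The reverse inequality is (3). ∎

If $u=-v$, then $R$ is an infimum. Lemma 7 says that every $\pi\in\mathcal L(\sigma)$ has $k_A(\mu\pi)\ge k_A(\mu\sigma)$ for all $A$. So $\pi$ is Blackwell equivalent to $\sigma$, and $V=U$.

It remains to show that $R(q_A,\sigma)=q_A(\mu\sigma)$ when $u=v$.

For the upper bound, let $M=\sup_{\tau\in\mathcal E} q_A(\mu\tau)$. There is nothing to prove if $q_A(\mu\sigma)=M$. Otherwise, take $\tau^*$ with $q_A(\mu\tau^*)>q_A(\mu\sigma)$, and put $\beta=q_A(\mu\sigma)/q_A(\mu\tau^*)$. Let $\tau$ be the completion of $(\beta s)_{s\in\tau^*}$. Every $\pi\trianglerighteq\tau$ reveals each state with probability at least $1-\beta$, so $q_A(\mu\pi)\le\beta M$. By (4), $R(q_A,\sigma)=R(q_A,\tau)\le\beta M$. Letting $q_A(\mu\tau^*)\to M$ gives $R(q_A,\sigma)\le q_A(\mu\sigma)$.

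For the lower bound, note that $k_{(\mathbf 1+h\lambda)A}\le k_A+hq_A$ for $h>0$. As a supremum, $R(\cdot,\tau)$ is subadditive. Lemma 7 therefore gives, for every $\tau$,
$$hR(q_A,\tau)\ge k_{(\mathbf 1+h\lambda)A}(\mu\tau)-k_A(\mu\tau).\tag{8}$$

Let $\tau$ be the completion of the columns $s/(\mathbf 1+h\lambda)$, $s\in\sigma$. For each $s\in\sigma$, put $x=\mu s$ and $y=x/(\mathbf 1+h\lambda)$, and let $\ell$ attain $q_A(x)$. Then
$$k_A(x)-k_A(y)\ge\ell\cdot(x-y)\ge\frac{hq_A(x)}{1+h\bar\lambda}.$$
For small $h$, every act that is optimal at $y$ is optimal at $x$. Since $y\le x$, it follows that $q_A(y)\le q_A(x)$. Hence $q_A(\mu\tau)\le q_A(\mu\sigma)$, and (4) and (8) give
$$R(q_A,\sigma)\ge R(q_A,\tau)\ge\frac{q_A(\mu\sigma)}{1+h\bar\lambda}.$$
Letting $h\to0$ shows that $V=U$. ∎
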